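# When Is Missingness Ignorable under Local Differential Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract:** When data are missing at random, likelihood inference needs no model of the missingness mechanism. We determine when this principle survives local differential privacy (LDP). The answer is governed by the *width* of the family of missingness patterns, the largest number of patterns none of which contains another. Let $p$ be a lower bound on the probability of a complete record. Not knowing the mechanism costs a bounded factor in sample size for width one, a factor polynomial in $1/p$ for width two, and an unbounded factor for width at least three once $p\le 1/4$. For $m\ge3$ non-nested patterns, the cost is finite exactly when $p>(m-2)/(2m-2)$. Below this threshold, no LDP protocol fits a two-parameter logistic regression at the parametric rate uniformly over designs. That rate is attainable with a known mechanism and, up to a logarithm, without privacy. We also find the exact worst-case rate exponent for every $p$. The lower bounds cover fully interactive protocols.

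**Keywords:** missing at random, ignorability, local differential privacy, logistic regression, minimax rates

## 1. Introduction

Logistic regression describes a binary label $Y$ through a covariate $X$ and two coefficients. In a survey on sensitive subjects, two obstacles arise together. Respondents skip questions, and they do not want the aggregator to learn either their answers or which questions they skipped.

Ono and Minami [12] studied this problem under local differential privacy (LDP), with one covariate whose missingness depends on the label. They showed that replacing incomplete records by dummy messages causes bias. Their remedy first fits a parametric missingness mechanism and then reweights the complete records. They left lower bounds open.

Their first phase raises a more basic question. Their data are missing at random (MAR), and by Rubin's ignorability principle [18] a likelihood analysis of such data needs no model of the mechanism. Does privacy make knowledge of the mechanism necessary?

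For example, suppose that a survey records a label and asks three further questions. Each respondent answers all three or stops after one, and the decision to stop may depend on what has been answered. Suppose that every respondent finishes with probability at least $p$. We show that an unknown mechanism costs only a constant factor if $p>1/4$. If $p<1/4$, it worsens the exponent of the minimax rate.

In general, let $m$ be the number of incomplete patterns and $w$ their width. Put $N=n\epsilon^2$ for $n$ users with privacy budget $\epsilon$, and let

$$p^*(k)=\frac{k-2}{2k-2}.$$

We prove three results.

1. **Classification (Theorem 1).** The price of an unknown mechanism is bounded uniformly in $p$ if $w=1$, and is polynomial in $1/p$ if $w=2$. If $w\ge3$, it is infinite for $p\le p^*(w)$ and finite for $p>p^*(m)$.
2. **Known covariate distribution (Theorem 2).** The minimax error of the fitted probabilities is of order $N^{-1/2}$ when the price is finite, and polynomially larger when $p<p^*(w)$. Over all pattern families, the worst exponent is exactly $\kappa(p)/2$, with $\kappa$ defined below.
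3. **Unknown covariate distribution (Theorem 3).** For the excess cross entropy, which is the criterion of [12], the corresponding exponent is $\kappa(p)$ when each question has $O(\log N)$ possible answers.

To define $\kappa$, put

$$F(\gamma)=\sup_{\alpha>0}\frac{\sinh^2(\gamma\alpha)}{\cosh^2\alpha},\qquad 0\le\gamma\le1.$$

The function $\sqrt F$ is convex, lower semicontinuous and positive on $(0,1]$. Hence $F$ increases strictly and continuously from $0$ to $1$. Set $\kappa(p)=1$ for $p\ge1/2$, and otherwise define it by

$$F\bigl(2\kappa(p)-1\bigr)=\frac{p}{1-p}.\tag{1}$$

Thus $\kappa(p)$ falls from $1$ to $1/2$ as $p$ falls from $1/2$ to $0$.

## 2. Local Differential Privacy

User $i$ holds a datum $O_i$ in a finite set. In each round of a protocol, a user publishes a message computed from that user's datum, private randomness and the earlier messages. A user may speak many times.

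**Definition 1** ($\epsilon$-LDP [8]). *A protocol is $\epsilon$-LDP if changing one user's datum changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.*

Throughout, $0<\epsilon\le1$. For a signed measure, $\|\cdot\|$ denotes the $\ell_1$ norm, that is, the total absolute mass. Algorithm 1 is the usual randomized response. It is $\epsilon$-LDP and unbiased, and $B\le3/\epsilon$.

> **Algorithm 1: One-bit submission**
>
> Input: $v\in[-1,1]$. Put $B=(e^\epsilon+1)/(e^\epsilon-1)$.
>
> Output: $+B$ with probability $(1+v/B)/2$, and $-B$ otherwise.

Our lower bounds use the following known contraction property [1], [8]. We include a short proof.

**Lemma 1.** *For any $\epsilon$-LDP protocol, the transcript laws under i.i.d. data from $Q$ and from $Q'$ are at distance at most $\sqrt N\,\|Q-Q'\|$.*

*Proof.* Grouping the messages by sender, the density of a transcript $\tau$ factors as $\prod_i g_i(\tau,o_i)$. Wherever it is positive, privacy gives $g_i(\tau,o)\le e^\epsilon g_i(\tau,o')$.

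Under $Q_s=(1-s)Q+sQ'$, the score of the transcript with respect to $s$ is $\sum_i a_i$, where

$$a_i=\frac{\int g_i\,d(Q'-Q)}{\int g_i\,dQ_s},\qquad |a_i|\le\frac{e^\epsilon-1}{2}\|Q-Q'\|\le\epsilon\|Q-Q'\|.$$

For $i\ne j$, $\mathbb E[a_ia_j]$ is the total mass of the protocol's output on the product measure with factor $Q'-Q$ in positions $i,j$ and $Q_s$ elsewhere. This mass is zero. Hence $\mathbb E|\sum_i a_i|\le\sqrt N\|Q-Q'\|$. Integrate over $s\in[0,1]$. □

Consequently, testing $Q$ against a compact convex set of laws at distance $D$, with error probabilities at most $1/4$, takes $\Theta((\epsilon D)^{-2})$ users. For the upper bound, apply Algorithm 1 to a function that separates $Q$ from the set.

## 3. Problem Formulation

A full record consists of items $Z=(Z_1,\dots,Z_d)$ and a label $Y\in\{-1,+1\}$. The items take values in finite alphabets of arbitrary size. As in [12], the label is never missing.

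A *pattern* is the set $S\subseteq[d]$ of answered items. Fix a nonempty family $\mathcal S$ of proper subsets of $[d]$. Let $m=|\mathcal S|$, and let $w$ be the largest number of members of $\mathcal S$ none of which contains another. The case $w=1$ is monotone missingness.

A MAR *mechanism* $\pi$ selects $S\in\mathcal S$ with probability $\pi_S(z_S,y)$. It selects the complete pattern with the remaining probability $\pi_{[d]}(z,y)$. For $0<p<1$, let $\Pi(\mathcal S,p)$ be the set of mechanisms with $\pi_{[d]}\ge p$ everywhere. This set is compact and convex.

A user's datum is $O=(S,Z_S,Y)$, so Definition 1 also protects the pattern. When the full record has law $P$, we denote the law of $O$ by $P\otimes\pi$. Users are i.i.d. The complete records give the first of the inequalities

$$p\|P-P'\|\le\|P\otimes\pi-P'\otimes\pi\|\le\|P-P'\|.\tag{2}$$

**Definition 2.** *The price $\Lambda=\Lambda(\mathcal S,p)$ is the least constant such that*

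$$\|P\otimes\pi-P'\otimes\pi\|\le\Lambda\,\|P\otimes\pi-P'\otimes\pi'\|$$

*for all alphabets, all laws $P,P'$ and all $\pi,\pi'\in\Pi(\mathcal S,p)$. It is $\infty$ if there is no such constant.*

Suppose that we test $(P,\pi)$ against the alternative law $P'$. By Section 2, $\Lambda^2$ is, up to absolute constants, the largest factor by which the required number of users grows when the alternative may have any mechanism rather than $\pi$.

We consider two regression problems. Let $\sigma(t)=1/(1+e^{-t})$. Coefficients and their estimators lie in $\mathbb B=\{\beta\in\mathbb R^2:\|\beta\|_2\le\sqrt2\}$.

**Known design.** The aggregator knows the law $\mu$ of $Z$ and a feature $x(Z)\in[-1,1]$, and

$$P_\beta(z,y)=\mu(z)\,\sigma\bigl(y(\beta_0+\beta_1x(z))\bigr).$$

The loss $\|P_{\hat\beta}-P_\beta\|$ is twice the mean absolute error of the fitted probabilities. Define

$$\mathcal R(\mathcal S,p)=\sup_{\text{alphabets},\,\mu,\,x}\ \inf_{\epsilon\text{-LDP }\hat\beta}\ \sup_{\beta\in\mathbb B,\ \pi\in\Pi(\mathcal S,p)}\mathbb E\|P_{\hat\beta}-P_\beta\|.$$

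**Unknown design.** One item, $X$, is uniform on $\{-1,+1\}$, and $\Pr(Y=1\mid X)=\sigma(\beta_0^*+\beta_1^*X)$ with $\beta^*\in\mathbb B$. The law $P$ is otherwise arbitrary on given alphabets. Let $J$ be the number of possible values of $O$. With $\mathcal L(\beta)=-\mathbb E\log\sigma(Y(\beta_0+\beta_1X))$, define

$$\mathcal E=\inf_{\epsilon\text{-LDP }\hat\beta}\ \sup_{P,\ \pi\in\Pi(\mathcal S,p)}\ \mathbb E\bigl[\mathcal L(\hat\beta)-\mathcal L(\beta^*)\bigr].$$

The logits lie in $[-2,2]$ and $X$ is uniform. Therefore $\mathcal L(\beta)-\mathcal L(\beta^*)\asymp\|\beta-\beta^*\|_2^2$, and $\beta^*$ is a Lipschitz function of $P$, with absolute constants.

## 4. Private Logistic Regression with an Unknown Mechanism

We give one algorithm for each problem. Section 5 analyzes their errors.

### 4.1 Successive Comparison

For a known design and $1\le q<2$, use the seminorm $|\beta|_q=(\mathbb E_\mu|\beta_0+\beta_1x(Z)|^q)^{1/q}$.

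**Definition 3.** *Let $0<\zeta\le1$. The model has $(q,\zeta)$-separating queries if the following holds whenever $\beta,\beta'\in\mathbb B$ and $\Delta=|\beta-\beta'|_q>0$. There are a function $\psi(O)\in[-1,1]$ and a threshold $\tau$ such that, under $P_{\beta^*}\otimes\pi$ for any $\beta^*\in\mathbb B$ and $\pi\in\Pi(\mathcal S,p)$,*

$$|\beta^*-\beta|_q\le\zeta\Delta\ \Rightarrow\ \mathbb E\psi\le\tau-\zeta\Delta^q,\qquad |\beta^*-\beta'|_q\le\zeta\Delta\ \Rightarrow\ \mathbb E\psi\ge\tau+\zeta\Delta^q.$$

To *compare* $\beta$ and $\beta'$, fresh users submit $\psi(O)$ through Algorithm 1. If the average exceeds $\tau$, then $\beta$ loses. Otherwise $\beta'$ loses.

> **Algorithm 2: Successive comparison**
>
> Put $\beta^{(0)}=0$, $\rho_l=4\cdot2^{-l}$ and $l_*=\lfloor(\log_2N)/(2q)\rfloor$. For $l=0,\dots,l_*-1$:
>
> 1. Choose a maximal $(\zeta\rho_l/4)$-separated subset $\mathcal N_l$ of $\{\beta\in\mathbb B:|\beta-\beta^{(l)}|_q\le\rho_l\}$.
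> 2. Compare all pairs in $\mathcal N_l$ at distance at least $\rho_l/4$, dividing $\lfloor n2^{l-l_*}\rfloor$ fresh users evenly among the pairs.
> 3. Let $\beta^{(l+1)}$ be a point of $\mathcal N_l$ that lost no comparison, or $\beta^{(l)}$ if there is none.
>
> Output: $\beta^{(l_*)}$.

At most $n$ users take part, and each runs Algorithm 1 once. The protocol is therefore $\epsilon$-LDP. It never estimates the mechanism.

### 4.2 Histogram Fitting

For an unknown design we use a non-interactive method.

> **Algorithm 3: Histogram fitting**
>
> 1. Each user submits the indicator vector of $O$ in $\mathbb R^J$, with independent Laplace noise of scale $2/\epsilon$ added to each coordinate.
> 2. The aggregator averages the messages to obtain $\hat Q$.
> 3. It minimizes $\|P\otimes\pi-\hat Q\|$ over all $(P,\pi)$ in the model.
>
> Output: the coefficients of the minimizing law $\hat P$.

Two indicator vectors are at $\ell_1$ distance at most $2$, so this protocol is also $\epsilon$-LDP.

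## 5. Utility Analysis

The constants $c,C>0$ may depend on $\mathcal S$, $p$ and $\theta$. They do not depend on the alphabets, the design, $n$ or $\epsilon$. We take $N$ larger than such a constant.

**Theorem 1.** *For every family $\mathcal S$ and every $0<p<1$:*

*(a) If $w=1$, then $\Lambda\le(m+1)(m+2)/2$.*

*(b) If $w=2$, then $1/(2p)\le\Lambda\le2/p^3$.*

*(c) If $w\ge3$, then $\Lambda=\infty$ for $p\le p^*(w)$, and $\Lambda<\infty$ for $p>p^*(m)$.*

Thus the price is bounded in $p$ exactly for monotone families, and finite for all $p$ exactly when $w\le2$. For $m\ge3$ non-nested patterns, it is finite exactly when $p>p^*(m)$. In the one-pattern setting of [12], it is at most $3$.

**Theorem 2** (Known design).

*(a) If $\Lambda<\infty$, then $cN^{-1/2}\le\mathcal R(\mathcal S,p)\le CN^{-1/2}$.*

*(b) If $w\ge3$ and $p<p^*(w)$, then $\mathcal R(\mathcal S,p)\ge cN^{-\theta/2}$ for some $\theta<1$.*

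*(c) If $1/2<\theta<\kappa(p)$, then $\mathcal R(\mathcal S,p)\le CN^{-\theta/2}$ for every $\mathcal S$. If $\kappa(p)<\theta<1$, then $\mathcal R(\mathcal S,p)\ge cN^{-\theta/2}$ for some $\mathcal S$.*

**Theorem 3** (Unknown design).

*(a) $\mathcal E\le C(J^2/N)^\theta$ for $1/2<\theta<\kappa(p)$, and also for $\theta=1$ if $\Lambda<\infty$.*

*(b) Let the items be $Z_1,\dots,Z_k$ and $X$, where $k\ge3$, and let $\mathcal S=\{\{1\},\dots,\{k\}\}$. Give each $Z_s$ an alphabet of size $\lceil C\log N\rceil$, for a suitable $C$. If $p<p^*(k)$, then $\mathcal E\ge cN^{-\theta}$ for some $\theta<1$. For every $\theta\in(\kappa(p),1)$, this bound holds for some $k$.*

In Theorem 3(b), $J$ is polylogarithmic in $N$, so parts (a) and (b) identify both the threshold and the worst exponent. Section 5.6 shows that the polynomial loss disappears if the mechanism is known or privacy is dropped.

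We first prove a lemma used in all the upper bounds.

### 5.1 The Imputation Operator

Fix a reference law $P'$ and a mechanism $\pi$. In Sections 5.1–5.3, expectations, inner products and the norms $\|\cdot\|_q$ refer to $P'$. Let $E_S$ be conditional expectation given $(Z_S,Y)$, and put

$$Au=\sum_{S\in\mathcal S\cup\{[d]\}}\pi_SE_Su.$$

This is the information operator of missing-data theory [15]. It is self-adjoint, preserves nonnegativity and satisfies $A1=1$. Hence it is a contraction on every $L^q$.

**Lemma 2.** *Let $P=(1+u)P'$. For any $h$, the function $\psi(O)=(E_Sh)(Z_S,Y)$ has mean $\mathbb Eh+\langle h,Au\rangle$ under $P\otimes\pi$. Moreover, for every mechanism $\pi'$,*

$$\|Au\|_1\le\|P\otimes\pi-P'\otimes\pi'\|,\qquad \|P\otimes\pi-P'\otimes\pi\|=\sum_S\|\pi_SE_Su\|_1\le\|u\|_1.\tag{3}$$

*Proof.* Since $\pi_S$ is a function of $(Z_S,Y)$, the mean is $\sum_S\mathbb E[(1+u)\pi_SE_Sh]=\langle h,A(1+u)\rangle$. The same calculation gives mean $\mathbb Eh$ under $P'\otimes\pi'$. Taking $h=\operatorname{sgn}(Au)$ proves the first inequality. The second relation follows by summing over the values of $O$. □

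When we bound distances between laws, we may assume by continuity that $P'$ has full support. We write $e=Au$.

### 5.2 Upper Bounds on the Price

**Width one.** Order the patterns as $S_1\subset\dots\subset S_{m+1}=[d]$, and index $\pi$ and $E$ accordingly. Put $f_t=\sum_{s\le t}\pi_sE_su$ and $g_t=1-\sum_{s<t}\pi_s$. The tower property gives $E_te=f_{t-1}+g_tE_tu$. Hence

$$f_t-f_{t-1}=\pi_tE_tu=\frac{\pi_t}{g_t}(E_te-f_{t-1}).$$

So $f_t$ is a pointwise convex combination of $f_{t-1}$ and $E_te$. By induction, $\|f_t\|_1\le t\|e\|_1$, and therefore $\|\pi_tE_tu\|_1\le t\|e\|_1$. Summing over $t$ and using (3) proves Theorem 1(a).

**Width two.** We need a property of a single chain of patterns.

**Lemma 3.** *Let $K=\sum_t\pi_tE_t$ for nested patterns, where each $\pi_t\ge0$ is a function of $(Z_{S_t},Y)$. Put $W=K1$, $H=p+W$ and $T=K(pI+K)^{-1}$. Then $T$ is self-adjoint and preserves nonnegativity, and*

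$$T1<1,\qquad TH=W,\qquad T(H^2)\ge W^2+p^2\,T1.$$

*Proof.* The operator $K$ is positive semidefinite, so $T$ is well defined and self-adjoint. The identity $TH=W$ follows from $(pI+K)1=H$. We prove the rest by induction on the length of the chain. The case $K=0$ is immediate.

Condition on the values revealed by the smallest pattern. Then $K=K'+\pi\mathbb E$, where $\pi$ is a constant and $K'$ comes from a shorter chain, with associated $W',H',T'$. Put $a=1-T'1\in(0,1]$, $\bar a=\mathbb Ea$ and $D=p+\pi\bar a$.

If $(pI+K)h=z$, then $ph=z-T'z-\pi a\,\mathbb Eh$. Taking expectations gives $\mathbb Eh=\mathbb E[az]/D$. Since $Tz=z-ph$,

$$Tz=T'z+\frac{\pi a}{D}\mathbb E[az].$$

Thus $T$ preserves nonnegativity, and $T1=T'1+\pi\bar aa/D<1$.

Next, $\mathbb E[aH']=\mathbb EH'-\mathbb EW'=p$. Since $H=H'+\pi$, we get $\mathbb E[aH]=D$, and Cauchy–Schwarz gives $\mathbb E[aH^2]\ge D^2/\bar a$. The induction hypothesis gives $T'(H^2)\ge W^2+p^2T'1-\pi^2a$. Therefore

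$$T(H^2)\ge W^2+p^2T'1+\frac{\pi ap}{\bar a}\ge W^2+p^2T1,$$

where the last step uses $\bar a\le1$ and $D\ge p$. □

By Dilworth's theorem [4], a family of width two is a union of two disjoint chains. Append the complete pattern to the first chain, with weight $\pi_{[d]}-p$. Then

$$A=pI+K_1+K_2,\qquad W_1+W_2=1-p.$$

Put $V_i=H_i(1-H_i)+p^2\ge0$. Since $H_{3-i}=1-W_i$, Lemma 3 gives

$$T_iV_i\le W_i(1-W_i)=V_{3-i}-p^2\le\tfrac14.$$

The functions $f_i=K_iu$ satisfy $f_i=T_i(e-f_{3-i})$. Hence

$$\langle V_i,|f_i|\rangle\le\langle T_iV_i,|e|+|f_{3-i}|\rangle\le\tfrac14\|e\|_1+\langle V_{3-i}-p^2,|f_{3-i}|\rangle.$$

Adding the two inequalities gives $p^2(\|f_1\|_1+\|f_2\|_1)\le\|e\|_1/2$. Since $pu=e-f_1-f_2$, we obtain $\|u\|_1\le2p^{-3}\|e\|_1$. With (3), this is the upper bound in Theorem 1(b).

**Any $m$ patterns.** Let $\lambda=(1-p)/m$. The condition $p>p^*(m)$ is equivalent to $p>(m-2)\lambda$. Define

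$$b=\frac{p}{p^2+4p\lambda+2\lambda^2},\qquad \omega(t)=\frac{t(1-bt)}{p+t}=-bt+\frac{(1+bp)t}{p+t}.$$

The function $\omega$ is concave and $\omega'(\lambda)=b$. Also $p(1-p)=pm\lambda<p^2+2p\lambda$, so $b(1-p)<1$. Thus $0\le\omega\le1$ on $[0,1-p]$.

In the rest of this subsection, sums run over $\mathcal S$. Bound $\omega$ by its tangent at $\lambda$ and use $\sum_S\pi_S\le m\lambda$. For every $S$, this gives

$$1-b\pi_S-\sum_{S'\ne S}\omega(\pi_{S'})\ \ge\ (1-b\lambda)\Bigl(1-\frac{(m-1)\lambda}{p+\lambda}\Bigr)=:\eta>0.\tag{4}$$

Put $v_S=E_Su$ and $g=\sum_S\omega(\pi_S)\operatorname{sgn}v_S$. Conditioning each term on $(Z_S,Y)$ shows that $\mathbb E[gu]=\mathbb E\sum_S\omega(\pi_S)|v_S|$. Since $e=\pi_{[d]}u+\sum_S\pi_Sv_S$,

$$\begin{aligned}
\mathbb E\frac{ge}{\pi_{[d]}}
&\ge\mathbb E\sum_S\frac{|v_S|}{\pi_{[d]}}\Bigl[(\pi_{[d]}+\pi_S)\,\omega(\pi_S)-\pi_S\sum_{S'\ne S}\omega(\pi_{S'})\Bigr]\\
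&\ge\eta\,\mathbb E\sum_S\frac{\pi_S|v_S|}{\pi_{[d]}}.
\end{aligned}$$

The last step uses $\pi_{[d]}\ge p$ and (4). The left side is at most $m\|e\|_1/p$. Since $|u|\le(|e|+\sum_S\pi_S|v_S|)/\pi_{[d]}$, we get $\|u\|_1\le(1+m/\eta)\|e\|_1/p$. This proves the finiteness claim in Theorem 1(c).

### 5.3 A Bound for Every Pattern Family

Write $s^{\langle a\rangle}=|s|^a\operatorname{sgn}s$.

**Lemma 4.** *Let $1/2<\theta<\kappa(p)$ and $q=1/\theta$. Then $\eta_q=p-(1-p)F(2\theta-1)$ is positive, and for every $u$,*

$$\langle u^{\langle q-1\rangle},Au\rangle\ge\eta_q\|u\|_q^q.\tag{5}$$

*Consequently, for all $P,P'$ and all $\pi,\pi'\in\Pi(\mathcal S,p)$,*

$$\|P-P'\|\le\frac2p\Bigl(\frac{2}{\eta_q}\|P\otimes\pi-P'\otimes\pi'\|\Bigr)^{\theta}.\tag{6}$$

*Proof.* Positivity follows from the definition of $\kappa$. Put $\gamma=2\theta-1$ and $c_q=F(\gamma)$. We claim that, for all real $s,t$,

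$$st^{\langle q-1\rangle}+ts^{\langle q-1\rangle}+c_q(|s|^q+|t|^q)\ge2(1+c_q)\,s^{\langle q/2\rangle}t^{\langle q/2\rangle}.$$

If $st\ge0$, this follows from the arithmetic–geometric mean inequality. Otherwise, by symmetry and homogeneity, take $|s|=e^{2\alpha/q}$ and $|t|=e^{-2\alpha/q}$ with $\alpha\ge0$. The claim becomes $c_q\cosh^2\alpha\ge\sinh^2(\gamma\alpha)$, which holds by the definition of $F$.

Now let $s,t$ be independent draws from the conditional law of $u$ given $(Z_S,Y)$. The right side of the claim has nonnegative expectation. Hence

$$(E_Su)(E_Su^{\langle q-1\rangle})\ge-c_qE_S|u|^q.$$

Apply this to each incomplete pattern. The left side of (5) is then at least $\mathbb E[(\pi_{[d]}-c_q(1-\pi_{[d]}))|u|^q]$, which proves (5).

For (6), write $P=(1+u)P'$ and $\delta=\|P\otimes\pi-P'\otimes\pi'\|$. Put $\bar u=\min(u,1/p-1)$. Since $1+Au\ge p(1+u)$, Lemma 2 gives $\|u-\bar u\|_1\le\delta/p$. Thus $\|A\bar u\|_1\le2\delta/p$.

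As $|\bar u|\le1/p$, inequality (5) gives $\eta_q\|\bar u\|_q^q\le2\delta p^{-q}$. Finally, $u$ has mean zero and the same negative part as $\bar u$. Hence $\|u\|_1\le2\|\bar u\|_q$. □

### 5.4 Errors of the Algorithms

**Lemma 5.** *The known-design model has $(q,\zeta)$-separating queries for $q=1$ if $\Lambda<\infty$, and for $q=1/\theta$ if $1/2<\theta<\kappa(p)$. The constant $\zeta$ does not depend on the design.*

*Proof.* The logits are bounded. Hence $(P_{\beta'}-P_{\beta''})/P_\beta$ is bounded, and its $L^q(P_\beta)$ norm is comparable to $|\beta'-\beta''|_q$, with absolute constants.

Let $q=1$. By (2) and Definition 2, the compact convex sets $\{P_\beta\otimes\pi\}_\pi$ and $\{P_{\beta'}\otimes\pi\}_\pi$ are at distance at least $c\Delta$. Some $\psi$ with $|\psi|\le1$ therefore separates them with gap $c\Delta$. Moving the coefficients by $\zeta\Delta$ changes the mean of $\psi$ by at most $C\zeta\Delta$. Take the midpoint of the gap as threshold, and take $\zeta$ small.

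Let $q=1/\theta$. Use $P_\beta$ as the reference law, and put

$$u=P_{\beta'}/P_\beta-1,\qquad u^*=P_{\beta^*}/P_\beta-1,\qquad h=u^{\langle q-1\rangle}.$$

By Lemma 2, the bounded query $E_Sh-\mathbb Eh$ has mean $\langle h,Au^*\rangle$. The query does not depend on $\pi$.

If $|\beta^*-\beta|_q\le\zeta\Delta$, Hölder's inequality bounds this mean by $\|u\|_q^{q-1}\|u^*\|_q\le C\zeta\Delta^q$. If $|\beta^*-\beta'|_q\le\zeta\Delta$, then (5) shows that it is at least

$$\eta_q\|u\|_q^q-\|u\|_q^{q-1}\|u^*-u\|_q\ge(c-C\zeta)\Delta^q.$$

Rescale the query to $[-1,1]$ and take $\zeta$ small. □

**Upper bounds in Theorem 2.** A volume comparison gives $|\mathcal N_l|\le(1+8/\zeta)^2$. Suppose that $|\beta^*-\beta^{(l)}|_q\le\rho_l$, as is true for $l=0$. Some $\beta^\circ\in\mathcal N_l$ is then within $\zeta\rho_l/4$ of $\beta^*$.

If $\beta^\circ$ wins all its comparisons, every undefeated point is within $\rho_l/4$ of it. In that case $|\beta^*-\beta^{(l+1)}|_q\le\rho_{l+1}$. By Hoeffding's inequality, the probability that $\beta^\circ$ loses a comparison is at most

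$$C\exp\bigl(-cN2^{l-l_*}\rho_l^{2q}\bigr)\le C\exp\bigl(-c\,2^{l_*-l}\bigr).$$

If this first happens at stage $l$, the final error is at most $\rho_l+\sum_{l'\ge l}\rho_{l'}\le3\rho_l$. Therefore

$$\mathbb E|\beta^{(l_*)}-\beta^*|_q\le\rho_{l_*}\Bigl(1+C\sum_{j\ge1}2^je^{-c2^j}\Bigr)\le CN^{-1/(2q)}.$$

The loss is at most $C|\beta^{(l_*)}-\beta^*|_q$, so Lemma 5 gives both upper bounds.

**Proof of Theorem 3(a).** Each coordinate of $\hat Q$ is unbiased with variance at most $9/N$. Hence $\mathbb E\|\hat Q-P\otimes\pi\|^2\le9J^2/N$. The fitted law of $O$ is within $2\|\hat Q-P\otimes\pi\|$ of the true one.

Apply (6), or apply (2) and Definition 2 when $\theta=1$. By Jensen's inequality, $\mathbb E\|\hat P-P\|^2\le C(J^2/N)^\theta$. The excess cross entropy is at most $C\|\hat P-P\|^2$. □

### 5.5 Lower Bounds

Fix patterns $S_1,\dots,S_k\in\mathcal S$ and a number $p_0\in(p,1)$. Put

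$$\lambda=(1-p_0)/k,\qquad t=\min(p_0-p,\,1/3).$$

For a law $\mu$ of $Z$ and a function $u$ with $|u|\le1$, let $v_s=\mathbb E_\mu[u\mid Z_{S_s}]$, taken to be $0$ on values of probability zero. Define

$$e=p_0u+\lambda\sum_{s=1}^kv_s,\qquad P^0(z,y)=\frac{\mu(z)}2,\qquad P^+(z,y)=\frac{\mu(z)(1+tyu(z))}{2}.$$

Norms of functions now refer to $\mu$. In particular, $\|P^+-P^0\|=t\|u\|_1$.

**Lemma 6.** *There are $\pi,\pi'\in\Pi(\mathcal S,p)$ with $\pi_{[d]}\equiv p_0$ and $\|P^+\otimes\pi-P^0\otimes\pi'\|=t\|e\|_1$.*

*Proof.* Take $\pi_{S_s}=\lambda$ and $\pi'_{S_s}=\lambda(1+tyv_s)$, and give the other incomplete patterns probability zero. Both mechanisms are admissible because $k\lambda(1+t)\le1-p$. The two observed laws agree on every incomplete record. On the complete record $(z,y)$ they differ by $\mu(z)\,ty\,e(z)/2$. □

The mechanism $\pi$ is missing completely at random. Under $\pi'$, the user answers one randomly chosen group of items, and then decides from those answers and the label whether to stop or finish.

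It remains to make $e$ much smaller than $u$. We arrange the support in levels. The function $u$ alternates in sign between levels, so that $e$ vanishes outside level $0$.

**Lemma 7.** *Let $k=i+j$ with integers $i,j\ge1$, and let $a,r\in(0,1)$ satisfy*

$$p_0+j\lambda a=i\lambda a/r.\tag{7}$$

*Put $b=(1-a)/(a+r)$ and $G=jb/i$. Assume one of the following:*

*(A) $i=1$, and none of $S_1,\dots,S_k$ contains another.*

*(B) $d=k$ and $S_s=\{s\}$.*

*Then for each $L\ge1$ there are $\mu$, $u$ with $|u|\le1$, and $M_0>0$ such that*

$$\|u\|_1\ge M_0\sum_{\ell=0}^{L-1}(Gr)^\ell,\qquad \|e\|_1\le M_0.$$

*If $G>1$, then $M_0\asymp G^{-L}$ as $L$ varies. In case (A), $\|e\|_1=(p_0+k\lambda a)M_0$. In case (B), each item has $L+2$ values.*

*Proof.* Put $r'=i\lambda a/(1-i\lambda)$ and $b'=(1-a)/(a+r')$. By (7), $0<r'\le r$. The support of $\mu$ will have levels $0,\dots,L$, with masses $M_0,\dots,M_L$. Set $u=(-r)^\ell$ on level $\ell<L$, and $u=-r'(-r)^{L-1}$ on level $L$.

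A *cell* of pattern $S_s$ is the set of support points with a given value of $z_{S_s}$. Each point lies in one cell of each pattern. We will ensure two properties.

- A cell either lies within one level or links two levels $\ell,\ell+1$. In a linking cell, the ratio of the mass on level $\ell+1$ to that on level $\ell$ is $b$, or $b'$ if $\ell+1=L$.
- A point of level $\ell\ge1$ lies in exactly $i$ cells linking to level $\ell-1$. If $\ell<L$, its other $j$ cells link to level $\ell+1$.

By the choice of $b$ and $b'$, the mean of $u$ on a cell linking $\ell$ and $\ell+1$ is $a(-r)^\ell$. On levels $1\le\ell<L$ we therefore have

$$e=(-r)^\ell(p_0+j\lambda a-i\lambda a/r)=0.$$

On level $L$ we have $e=(-r)^{L-1}(i\lambda a-(1-i\lambda)r')=0$. Since $|e|\le1$, it follows that $\|e\|_1\le M_0$.

*Case (A).* Take a rooted tree of depth $L$ whose edges have colors in $[k]$, such that every vertex of depth less than $L$ meets exactly one edge of each color. The levels are the depths. A child has $b$ times the mass of its parent, or $b'$ times if it has depth $L$.

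Define item $Z_h$ of a vertex to be its connected component in the forest formed by the colors $\{s:h\in S_s\}$. Two vertices agree on all of $S_s$ exactly when every color $s'$ on the path between them satisfies $S_{s'}\supseteq S_s$. By assumption this forces $s'=s$.

So the cells of $S_s$ are the edges of color $s$ and the leaves that meet no such edge. In particular, distinct vertices give distinct records, and both properties hold. At the root, $e=p_0+k\lambda a$.

*Case (B).* Level $\ell$ consists of the pairs $(\ell,U)$ with $U\subset[k]$ and $|U|=i$, all of equal mass. Put $Z_s=\ell-\mathbf 1\{s\in U\}$. These items determine $(\ell,U)$. Take $M_{\ell+1}/M_\ell=G$, except that the last ratio is $jb'/i$.

For $0\le\ell<L$, the cell $\{Z_s=\ell\}$ has mass $jM_\ell/k$ on level $\ell$ and $iM_{\ell+1}/k$ on level $\ell+1$. The cells $\{Z_s=-1\}$ and $\{Z_s=L\}$ each lie within one level. Both properties hold.

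In both cases, $M_\ell\ge M_0G^\ell$ for $\ell<L$, and $M_\ell\le CM_0G^\ell$ for $\ell\le L$. This gives the remaining claims. □

**Completion of Theorem 1.** Take $k=w\ge2$ in case (A), and determine $a$ from (7) for small $r$. As $r\to0$, we have $a/r\to p_0/\lambda$, and

$$Gr\ \longrightarrow\ g(p_0):=\frac{(k-1)\lambda}{\lambda+p_0}=\frac{(k-1)(1-p_0)}{1+(k-1)p_0}.\tag{8}$$

By Lemmas 6 and 7, and by (2) with $p_0$ in place of $p$,

$$\Lambda\ge\frac{p_0\|u\|_1}{\|e\|_1}\ge\frac{p_0}{p_0+k\lambda a}\sum_{\ell<L}(Gr)^\ell.$$

Let $r\to0$, then $p_0\downarrow p$, then $L\to\infty$. We obtain $\Lambda\ge\sum_{\ell\ge0}g(p)^\ell$. For $k=2$ the sum is $(1+p)/(2p)$. For $k\ge3$ it diverges exactly when $p\le p^*(k)$. □

**Completion of Theorems 2 and 3.** The lower bound in Theorem 2(a) follows from Lemma 1, applied to $\beta=(0,0)$ and $\beta=(N^{-1/2},0)$ with no missing values.

For the other bounds, suppose that $G>1$, and put $\theta=\log(1/r)/\log G$. In Lemma 7, choose $L=O(\log N)$ with $cN^{-1/2}\le M_0\le N^{-1/2}$. Then

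$$\|u\|_1\ge cr^L\ge cN^{-\theta/2}.$$

By Lemmas 1 and 6, the transcript laws under $P^+\otimes\pi$ and $P^0\otimes\pi'$ are at $\ell_1$ distance at most $1$. Every test between them therefore errs with probability at least $1/4$ under one of the two.

For Theorem 2, take $x(z)=2\operatorname{artanh}(tu(z))\in[-1,1]$. Then $P^+=P_{(0,1)}$ and $P^0=P_{(0,0)}$. These laws are $t\|u\|_1$ apart, so $\mathcal R\ge cN^{-\theta/2}$.

For Theorem 3, start from case (B) and add an independent fair sign $\xi$. Replace $Z_s$ by $(\xi,Z_s)$ and $u$ by $\xi u$, and add the item $X=\xi(-1)^\ell$. This multiplies each $v_s$, and hence $e$, by $\xi$. The norms of $u$ and $e$ are unchanged.

Under $\mu$, the item $X$ is uniform and independent of the level, and the new perturbation equals $X|u|$. Hence

$$P^+(Y=y\mid X)=\tfrac12\bigl(1+tyX\|u\|_1\bigr).$$

Both laws belong to the model, and their slopes differ by at least $cN^{-\theta/2}$. Thus $\mathcal E\ge cN^{-\theta}$.

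It remains to choose the parameters. If $p<p^*(k)$, take $i=1$, $p<p_0<p^*(k)$ and $r$ small. By (8), $Gr>1$, so $\theta<1$. This proves Theorem 2(b) and the first claim of Theorem 3(b).

If $\kappa(p)<\theta<1$, put $\gamma=2\theta-1$. By (1), there is $\alpha>0$ such that $e^{2\alpha}=j/i$ is rational and $\sinh^2(\gamma\alpha)/\cosh^2\alpha>p/(1-p)$. Put

$$\rho=j/i,\qquad r=\rho^{-2\theta},\qquad a=\frac{1-\rho r}{1+\rho}\in(0,1).$$

Then $b=\rho$ and $G=\rho^2$, so $\log(1/r)/\log G=\theta$. Equation (7) becomes

$$\frac{p_0}{1-p_0}=\frac{(1-\rho r)^2}{r(1+\rho)^2}=\frac{\sinh^2(\gamma\alpha)}{\cosh^2\alpha},$$

which defines $p_0\in(p,1)$. Case (B) now gives the remaining claims. □

### 5.6 Known Mechanism or No Privacy

Suppose first that $\pi$ is known. For a known design, (2) supplies separating queries with $q=1$, so Algorithm 2 has error $O(N^{-1/2})$.

For an unknown design, apply Algorithm 1 to $pY\mathbf 1\{S=[d]\}/\pi_{[d]}$ for half of the users, and to $X$ times this quantity for the others. This estimates $\mathbb EY$ and $\mathbb E[XY]$, of which $\beta^*$ is a Lipschitz function. The excess cross entropy is $O(1/N)$.

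Suppose next that $\pi$ is unknown but the data are public. Take a finite set $\mathcal N$ of laws such that each $P$ in the model satisfies $P\le(1+1/n)P^\circ$ for some $P^\circ\in\mathcal N$. Grids achieve $\log|\mathcal N|=O(\log n)$ for a known design, and $O(J\log(nJ))$ otherwise.

The maximum likelihood estimator over $\mathcal N$ does not involve $\pi$. Under $P^\circ\otimes\pi$, a law $P'$ has likelihood at least that of $P^\circ$ with probability at most

$$\Bigl(\sum_o\sqrt{(P^\circ\otimes\pi)(o)\,(P'\otimes\pi)(o)}\Bigr)^n\le\exp\bigl(-np\|P^\circ-P'\|^2/8\bigr).$$

Under $P\otimes\pi$, probabilities are larger by a factor of at most $(1+1/n)^n<3$. A union bound gives $\mathbb E\|\hat P-P\|^2=O(\log|\mathcal N|/(pn))$. In the settings of Theorems 2 and 3(b), this is the parametric rate up to logarithms.

## 6. Numerical Examples

The values in this section come from the formulas above and involve no simulation.

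| Number of non-nested patterns | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| The price is finite exactly when $p$ exceeds | $0$ | $1/4$ | $1/3$ | $2/5$ | $\to1/2$ |

*Table 1. Thresholds from Theorem 1.*

For the three-question survey of Section 1, take $i=1$, $j=2$, $p_0=1/10$, $r=1/6$ and $a=1/12$. These values satisfy (7), with $G=22/3$ and $\theta=\log6/\log(22/3)<0.9$. For $p<1/10$, the worst-case error of the fitted probabilities is therefore at least $cN^{-0.45}$.

Substituting $s=\sinh(\alpha/2)$ gives $F(1/2)=\sup_s s^2/(1+2s^2)^2=1/8$. Hence $\kappa(1/9)=3/4$. At $p=1/9$, the worst excess-risk exponent is exactly $3/4$, against $1$ with a known mechanism.

## 7. Related Work

We compare our results with work on ignorability, on private analysis of incomplete data, and on the tools that we use.

Ignorability is due to Rubin [18]. Robins, Rotnitzky and Zhao [15] and Gill, van der Laan and Robins [7] developed efficiency and identification theory for general patterns. The efficiency theory inverts $A$ on $L^2$, where $A\succeq pI$ for every family. Theorem 1 concerns its inverse on $L^1$. Chérief-Abdellatif and Näf [3] and Zou et al. [20] recently showed that non-private likelihood methods keep their complete-data rates, up to logarithms, under non-monotone MAR. Theorem 2 shows that the analogous statement under LDP is false for every method.

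Robins and Ritov [14] showed that knowing the mechanism can matter without privacy, when the law of the full record is too complex to estimate. That difficulty is absent here, since each of our lower bounds uses only two known laws. Our hard mechanisms are randomized monotone in the sense of Robins and Gill [13].

Ono and Minami [12] is the closest private work. Sun et al. [19] estimate means from incomplete data under LDP. Kormos and van der Vaart [9] transfer rate-double-robust inference through fixed local channels. Roburin, Pinot and Scornet [16] study missingness as a source of privacy amplification. These works do not determine the cost of an unknown mechanism over all protocols.

The role of total variation in LDP estimation was established by Rohde and Steinberger [17] and Duchi and Ruan [5]. Algorithm 2 follows the test-based estimation method of Le Cam and Birgé [2]. The positivity assertion in Lemma 3 is a form of the theorem on inverses of ultrametric matrices [11], to which we add the second-moment inequality. The pairwise argument in Lemma 4 resembles Stroock–Varopoulos estimates for Markov operators [10]. Lemma 7 is related to the classical fact that $L^q$ spectra on trees depend on $q$ [6].

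## 8. Conclusion

Under LDP, the value of knowing the missingness mechanism depends on how the patterns are nested. It is bounded for monotone patterns and polynomial in $1/p$ for width two. With three non-nested patterns, it can change the minimax rate of a two-parameter regression. We determined the exact threshold for every non-nested family and the exact worst-case exponent for every $p$.

Two questions remain open. For a family with $3\le w<m$, we place the threshold only between $p^*(w)$ and $p^*(m)$. For a fixed family below its threshold, we bound the rate exponent but do not determine it exactly.
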